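# A Potential Reduction Algorithm for a Class of Linear Complementarity Problems with Negative Principal Minors

Claude

*Autonomous unpublished manuscript*

Keywords: linear complementarity, interior-point, potential function, negative curvature, handicap, Lipschitzian matrix

Abbreviated title: Potential reduction with negative minors

**Abstract.** The algorithm of Kojima, Megiddo and Ye for the linear complementarity problem (LCP) is scaled steepest descent on the potential function

$$f(x,y)=2n\ln x^Ty-\sum\ln x_jy_j .$$

Its analysis rests on an eigenvalue which vanishes, for some scaling, as soon as the matrix $M$ has a negative principal minor. We show that a useful condition number can survive such minors.

Say that $M$ has the *sign property* if, for every positive diagonal $E$ with $M+E$ nonsingular, each row of $(M+E)^{-1}$ with a negative diagonal entry is nonpositive. We define $\bar\lambda(M)$ as the infimum of the same eigenvalue over a restricted set of scalings, and we add a negative curvature step to the algorithm. If $M$ has the sign property and $\bar\lambda>0$, then from any interior point, of potential $f^0$, an $\epsilon$-complementary solution is reached in a number of iterations polynomial in $n$, $1/\bar\lambda$ and $f^0+n\ln(1/\epsilon)$.

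Sufficient matrices of handicap $\kappa$ have the sign property and $\bar\lambda=1/(1+2\kappa)$. Lipschitzian $Q_0$-matrices, which may have negative minors, also have the sign property, and for them $1/\bar\lambda$ is polynomially bounded in $n$, $\|M\|$ and the Lipschitz constant. For symmetric matrices with the sign property, input size $L$ and $f^0=O(nL)$, the bound is $O(n^2L)$ iterations, with no condition number.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, where $n\ge2$, the linear complementarity problem asks for vectors satisfying

$$(LCP)\qquad y=Mx+q,\qquad x,y\ge0,\qquad x^Ty=0 .$$

A pair that meets the first two conditions is *feasible*. It is *interior* if moreover $x,y>0$, and *$\epsilon$-complementary* if $x^Ty\le\epsilon$. We assume throughout that an interior point exists.

Kojima, Megiddo and Ye [5] bound the progress of their potential reduction algorithm by the smallest eigenvalue of

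$$S=(I+A)(I+A^TA)^{-1}(I+A^T),$$

where $A$ is a positive diagonal scaling of $M$. They observe in their Remark 5.2 that a single negative principal minor makes $S$ singular for some scaling. The same obstacle explains why the theory of interior-point methods for the LCP is usually developed within the class $P_0$ of matrices with nonnegative principal minors [4].

The question studied here is whether the singular scalings have to be counted at all. We show that for matrices with the sign property they do not. At such a scaling the gradient may vanish, but a direction of negative curvature then takes its place. Both the gradient and the curvature are controlled by the eigenvalues of $S$ at *tame* scalings, namely the symmetric scalings at which the diagonal entries of $(I+A)^{-1}$ are at most 5 in absolute value. The resulting condition number depends on neither $q$ nor $\epsilon$.

The general bound is Theorem 5.3. Its main application concerns *Lipschitzian $Q_0$-matrices*. For these, every feasible problem is solvable, and the solution set is a Lipschitz function of the feasible right-hand side $q$ in the Hausdorff metric. They include the P-matrices, the negative matrices whose principal minors are all negative, and matrices whose problems have exponentially many isolated solutions. We prove that they can all be handled in a number of iterations polynomial in the Lipschitz constant, $\|M\|$, the input size and $|\log\epsilon|$. Among nondegenerate matrices the class cannot be enlarged, since for any other one the potential has a local minimum for some $q$.

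The closest earlier work is the following. For sufficient matrices, which lie in $P_0$, bounds polynomial in the handicap go back to [4]. They were recently improved by Ma, Végh and Vladu [7], and extended to the rescaled handicap by E.-Nagy and Végh [11]. On sufficient matrices our exponents are worse than theirs; our gain is in the class of matrices covered.

Outside $P_0$, Ye and Pardalos [16] obtain polynomial bounds under joint conditions on $M$ and $q$. The algorithms of Illés, Nagy and Terlaky [3] accept any matrix, but may stop with a certificate of large handicap. Some special classes, such as the Z-matrices, reduce to linear programming [8]. Lipschitzian $Q_0$-matrices were characterized in [9, 10, 12, 13], and [10] processes them by principal pivoting. We know of no earlier polynomial bound for this class in terms of a condition number. Ye [15] used second-order steps in potential reduction, and the alternative between a large gradient and negative curvature is the strict saddle condition of Ge, Huang, Jin and Yuan [2].

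## 2. Two kinds of steps

Let $(x,y)$ be interior, let $X$ and $Y$ be the corresponding diagonal matrices, and let $e$ be the vector of ones. Denote

$$v_j=\frac{2n\,x_jy_j}{x^Ty},\qquad g=v-e,\qquad \mathcal V=\{(p,r):r=Y^{-1}MXp\}.$$

Thus $e^Tg=n$ and $\|g\|\le2n$. A *step* $(p,r)\in\mathcal V$ leads to the point $(X(e+p),Y(e+r))$. Let $d=(d',d'')$ be the orthogonal projection of $(g,g)$ on $\mathcal V$, and define

$$H(p,r)=\|p\|^2+\|r\|^2+2\sum v_jp_jr_j=\|p+r\|^2+2\sum g_jp_jr_j .$$

**Proposition 2.1.** *A step with $\|(p,r)\|\le\frac12$ leads to an interior point and increases $f$ by at most*

$$g^T(p+r)+\tfrac12H(p,r)+\|(p,r)\|^3 .$$

*Proof:* The increase equals

$$2n\ln\Big(1+\frac1{2n}\sum v_j(p_j+r_j+p_jr_j)\Big)-\sum\ln\big((1+p_j)(1+r_j)\big).$$

Apply $\ln(1+t)\le t$ to the first term. To the others apply $-\ln(1+t)\le-t+t^2/2+|t|^3$, which is valid for $|t|\le\frac12$. ∎

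The *gradient step* is $-d/(8n)$, which is in the direction used in [5]. For the second step, take a unit vector $(p,r)\in\mathcal V$ that minimizes $H$, with its sign chosen so that $g^T(p+r)\le0$. Put

$$\theta=\min\{1,\max\{0,-H(p,r)\}\}.$$

The *curvature step* is $\frac\theta4(p,r)$. In each iteration the algorithm computes both steps and takes the one that gives the smaller potential.

**Lemma 2.2.** *An iteration reduces $f$ by at least $\max\{\|d\|^2/(16n),\ \theta^3/64\}$.*

*Proof:* Let $t=1/(8n)$. We have $t\|d\|<\frac12$, $g^T(d'+d'')=\|d\|^2$ and $H(d)\le(2n+1)\|d\|^2$. So the gradient step gains at least $t(1-(n+1)t)\|d\|^2\ge t\|d\|^2/2$. The curvature step gains at least $\theta^3/32-\theta^3/64$. ∎

Since $f\ge n\ln x^Ty$, it suffices to reduce the potential from its initial value $f^0$ by

$$\Delta=\max\{1,\ f^0+n\ln(1/\epsilon)\}.$$

For rational data of size $L$, linear programming provides an interior point with $f^0$ polynomial in $L$ [5, Section 3]. An exact solution can be recovered once $\epsilon=2^{-O(L)}$ [6]. We count iterations in real arithmetic; each requires one projection and one symmetric eigenvector computation.

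## 3. Matrices with the sign property

The letter $E$ always denotes a diagonal matrix with positive diagonal entries $E_j$.

**Definition 3.1.** The matrix $M$ has the *sign property* if, whenever $M+E$ is nonsingular, every row of $(M+E)^{-1}$ whose diagonal entry is negative has no positive entry.

For example, the Sherman–Morrison formula shows that $I-uw^T$ has the sign property for every $u$ and every $w\ge0$. The property is preserved by direct sums.

Denote

$$A=E^{-1/2}ME^{-1/2},\qquad K=(I+A)^{-1}=E^{1/2}(M+E)^{-1}E^{1/2},$$

and let $m_{jk}=K_{jj}K_{kk}-K_{jk}K_{kj}$. Suppose one entry $E_t$ is multiplied by $1+s$, where $s>-1$. Then $\det(M+E)$ is multiplied by $1+sK_{tt}$. If this factor is nonzero, row $t$ of $(M+E)^{-1}$ is divided by it, and the diagonal of $K$ becomes

$$K'_{tt}=\frac{(1+s)K_{tt}}{1+sK_{tt}},\qquad K'_{kk}=\frac{K_{kk}+s\,m_{tk}}{1+sK_{tt}}\quad(k\ne t).\tag{1}$$

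If $M\in P_0$, the determinant is always positive, so $0\le K_{tt}\le1$. Hence $P_0$-matrices have the sign property vacuously. In the rest of this section $M$ is any matrix with the sign property.

**Fact 3.2.** *If $K_{tt}>1$, then row $t$ of $K$ is nonnegative.*

*Proof:* For $s$ close to $-1$ the factor $1+sK_{tt}$ is negative. Apply Definition 3.1 to the modified $E$. ∎

The *graph* of $M$ has an arc from $j$ to $k$ if $M_{jk}\ne0$. By *components* we mean its strongly connected components. Two indices are *unrelated* if there is no path from either to the other. If $j\neq k$ and $K_{jk}\ne0$, there is a path from $j$ to $k$. Also, the diagonal block of $K$ on a component depends only on the corresponding blocks of $M$ and $E$.

**Lemma 3.3.** *Let $U=\{j,k\}$, and let $R$ be a possibly empty set of other indices with $M_{RR}+E_R$ nonsingular. Suppose that*

$$C=M_{UU}-M_{UR}(M_{RR}+E_R)^{-1}M_{RU}$$

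*has negative diagonal entries and a positive determinant. Then $j$ and $k$ are unrelated.*

*Proof:* The hypothesis persists if the remaining indices are added to $R$ with large entries of $E$. So let $R$ be the complement of $U$. The block of $(M+E)^{-1}$ on $U$ is $(C+E_U)^{-1}$, and its row $j$ is

$$(C_{kk}+E_k,\ -C_{jk})\,/\det(C+E_U).$$

If $E_j$ and $E_k$ are small, the determinant is positive and the first entry is negative, so $C_{jk}\ge0$. If $E_j$ is small and $E_k$ is large, the determinant and the first entry are both negative, so $C_{jk}\le0$. Thus $C_{jk}=0$.

The hypothesis is open in $E_R$, so the rational function $C_{jk}(E_R)$ vanishes identically. For large $E_R$, however,

$$C_{jk}=M_{jk}-\sum_{l\in R}\frac{M_{jl}M_{lk}}{E_l}+\sum_{l,l'\in R}\frac{M_{jl}M_{ll'}M_{l'k}}{E_lE_{l'}}-\cdots .$$

A shortest path from $j$ to $k$ is the only path from $j$ to $k$ with its set of inner vertices. It would therefore contribute a monomial that no other term cancels. So there is no path from $j$ to $k$, and by symmetry none from $k$ to $j$. ∎

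**Corollary 3.4.** *Let $M+E$ be nonsingular and $j\ne k$.*

(i) *If $j$ and $k$ lie in the same component, then $|m_{jk}|\le1+|K_{jj}|+|K_{kk}|$.*

(ii) *If they lie in different components and $K_{jj},K_{kk}\notin[0,1]$, then they are unrelated.*

*Proof:* Let $R$ be the complement of $U=\{j,k\}$, and let $m=m_{jk}$. If $m\ne0$, then $M_{RR}+E_R$ is nonsingular by Jacobi's identity, and $E_U^{-1/2}CE_U^{-1/2}=K_{UU}^{-1}-I$. The diagonal entries and the determinant of this matrix are

$$\frac{K_{kk}}m-1,\qquad\frac{K_{jj}}m-1,\qquad1+\frac{1-K_{jj}-K_{kk}}m .$$

If the inequality in (i) fails, Lemma 3.3 applies and gives a contradiction. In case (ii), $m=K_{jj}K_{kk}\neq0$, and the matrix is triangular with negative diagonal entries $1/K_{jj}-1$ and $1/K_{kk}-1$. So Lemma 3.3 applies again. ∎

## 4. Tame scalings

Let $\lambda(E)$ be the smallest eigenvalue of $S$ for $A=E^{-1/2}ME^{-1/2}$. When $K$ exists,

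$$S^{-1}=K^TK+(I-K)^T(I-K),\qquad\lambda(E)=\min_{p\ne0}\frac{\|p+Ap\|^2}{\|p\|^2+\|Ap\|^2}.\tag{2}$$

**Definition 4.1.** The scaling $E$ is *tame* if $M+E$ is nonsingular and $|K_{jj}|\le5$ for all $j$. Let

$$\bar\lambda=\bar\lambda(M)=\inf\{\lambda(E):E\text{ is tame}\}.$$

Taking $E$ large shows that $\bar\lambda\le1$. When $\bar\lambda>0$ we write $h=\bar\lambda^{-1/2}\geq 1$. By (2), $\|K\|\le h$ at every tame scaling.

For $\xi\in R^n$, let $\pi_+$ and $-\pi_-$ be the sums of the positive and of the negative products $\xi_j(M\xi)_j$. The *handicap* $\kappa$ is the least nonnegative number such that $\pi_-\le(1+4\kappa)\pi_+$ for all $\xi$, or $\infty$ if there is none. It is finite exactly for sufficient matrices [14]. The next proposition is a variant of the norm formula for the handicap in [7, Theorem 1.1].

**Proposition 4.2.** *If $M\in P_0$, then $\bar\lambda=1/(1+2\kappa)$, where $1/\infty=0$.*

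*Proof:* Every scaling is tame. With $p=E^{1/2}\xi$, the quotient in (2) equals

$$1+\frac{2(\pi_+-\pi_-)}{\sum\big(E_j\xi_j^2+E_j^{-1}(M\xi)_j^2\big)} .$$

As $E$ varies, the denominator has infimum $2(\pi_++\pi_-)$ and is unbounded above. So the infimum of the quotient is $2\pi_+/(\pi_++\pi_-)$ if $\pi_->\pi_+$, and 1 otherwise. ∎

We now show that every scaling, even a singular one, is within a factor of two of a tame one.

**Lemma 4.3.** *Suppose $M$ has the sign property and $\bar\lambda>0$. For every $E$ there is a set $T$ of pairwise unrelated indices such that doubling $E_t$ for all $t\in T$ gives a tame scaling $E'$. Moreover, for $t\in T$, row $t$ of the corresponding matrix $K'$ is nonnegative, and $K'_{tt}\ge\frac53$.*

*Proof:* First let $M+E$ be nonsingular. From each component in which some $|K_{jj}|$ exceeds 5, put into $T$ one index $t$ that maximizes $|K_{tt}|$ there. These indices are unrelated by Corollary 3.4(ii).

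Apply (1) with $s=1$ to each such component separately. We get $\frac53\le K'_{tt}\le\frac52$. For the other indices $k$ of the component, Corollary 3.4(i) gives

$$|K'_{kk}|\le\frac{3|K_{tt}|+1}{|K_{tt}|-1}\le4 .$$

The diagonal of $K$ on the remaining components is unchanged. So $E'$ is tame, and Fact 3.2 gives the signs of the rows.

If $M+E$ is singular, approach $E$ by a sequence of nonsingular scalings that share the same set $T$. The matrices $K'$ have norm at most $h$ along the sequence. Hence the limit $E'$ is nonsingular, and the conclusions pass to the limit. ∎

## 5. The main estimate

Fix an interior point. Multiplying $x$, $y$ and $q$ by a positive constant changes none of $v$, $g$ and $\mathcal V$, so we may assume $v_j=x_jy_j$. A superscript $+$ denotes the positive part. Put

$$\delta=\|d\|,\qquad J=\{j:v_j<\tfrac12\},\qquad\gamma_j=g_j^+/\sqrt{v_j}.$$

Since $n\le\sum g_j^+\le\|\gamma\|\sqrt{2n}$, we have $\|\gamma\|\ge\sqrt{n/2}$.

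**Proposition 5.1.** *If $\delta\le\frac1{10}$, there are a scaling $E$ and a vector $\beta$ such that*

(i) *$E_j=y_j/x_j$ and $\beta_j\sqrt{v_j}=g_j-d''_j$ for $j\notin J$;*

(ii) *$\beta_j\le-\frac12$ for $j\in J$;*

(iii) *$\|(I+A^T)\beta\|\le2\delta$ and $\|\beta^+-\gamma\|\le\sqrt2\,\delta$.*

*Proof:* Let $a=X^{-1}(g-d')$ and $b=Y^{-1}(g-d'')$. Since $(g,g)-d$ is orthogonal to $\mathcal V$, we have $a+M^Tb=0$. For $j\in J$ both $a_j$ and $b_j$ are negative, and we put $E_j=a_j/b_j$. Define the other entries of $E$ by (i), and let $\beta=E^{1/2}b$.

Then (i) holds. On $J$ we have $\beta_j=-\sqrt{a_jb_j}\le-\frac25\sqrt2$, which gives (ii). The vector $(I+A^T)\beta=E^{-1/2}(Eb-a)$ vanishes on $J$, and its other entries are $(d'_j-d''_j)/\sqrt{v_j}$. This gives the first bound in (iii). The second follows from (i) and (ii). ∎

**Lemma 5.2.** *If $M$ has the sign property and $\bar\lambda>0$, then for every $q$ and at every interior point,*

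$$\|d\|\ge\frac{\bar\lambda^2}{50}\qquad\text{or}\qquad\theta\ge\frac{\bar\lambda^{3/2}}{10}.$$

*Proof:* Suppose $\delta<1/(50h^4)$. Take $E$, $\beta$, $a$ and $b$ from the preceding proof, and let $z=(I+A^T)\beta$. Take $T$, $E'$ and $K'$ from Lemma 4.3, and put

$$\beta'=E'^{1/2}b,\qquad z'=E'^{-1/2}(E'b-a).$$

Then $\beta'=K'^Tz'$. Outside $T$ these vectors agree with $\beta$ and $z$. For $t\in T$ we have $\beta'_t=\sqrt2\beta_t$ and $z'_t=(\beta_t+z_t)/\sqrt2$. Therefore

$$\beta'_k=\frac1{\sqrt2}\sum_{t\in T}\beta_tK'_{tk}+\zeta_k,\qquad\|\zeta\|\le2h\delta .\tag{3}$$

The rows of $K'$ that appear here are nonnegative, so

$$\sqrt{n/2}-\sqrt2\delta\le\|\beta'^+\|\le\frac h{\sqrt2}\|\beta_T^+\|+2h\delta .$$

It follows that $\|\beta_T^+\|\ge3\sqrt n/(4h)$. Fix $t\in T$ with $\beta_t\ge3/(4h)$. Then $t\notin J$, and Proposition 5.1(i) gives $g_t>0$. Hence $v_t>1$ and

$$g_t\ge\beta_t-\delta\ge\frac1{2h},\qquad\frac{g_t}{v_t}\ge\frac1{3h}.$$

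Let $u$ be column $t$ of $K'$, so that $\|u\|\le h$ and $u_t\ge\frac53$. Consider any $k\ne t$ with $u_k\ne0$. There is a path from $k$ to $t$. As the members of $T$ are unrelated, $k\notin T$, and $K'_{t'k}=0$ for every $t'\in T$ other than $t$. By (3), $\beta_k\ge-2h\delta$. Proposition 5.1 now implies

$$k\notin J\qquad\text{and}\qquad g_k\ge-3h\delta .\tag{4}$$

Let $\xi=E'^{-1/2}u$ and $(p,r)=(X^{-1}\xi,\,Y^{-1}M\xi)\in\mathcal V$. We have $M\xi=E'^{1/2}(e^t-u)$, where $e^t$ is the $t$-th unit vector. Consequently,

$$p_t=\frac{u_t}{\sqrt{2v_t}},\qquad r_t=\frac{\sqrt2(1-u_t)}{\sqrt{v_t}},\qquad p_k=-r_k=\frac{u_k}{\sqrt{v_k}}\quad(k\ne t).$$

Thus $p_tr_t\le-1/v_t$ and, by (4), $\|(p,r)\|\le2h$. Furthermore,

$$g_t(p_t+r_t)=g^T(p+r)=d^T(p,r),$$

so $\|p+r\|=|p_t+r_t|\le4h^2\delta$. Using (4) again,

$$H(p,r)=\|p+r\|^2+2g_tp_tr_t-2\sum_{k\ne t}\frac{g_ku_k^2}{v_k}\le16h^4\delta^2-\frac2{3h}+12h^3\delta\le-\frac2{5h}.$$

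Dividing by $\|(p,r)\|^2\le4h^2$ gives $\theta\ge1/(10h^3)$. ∎

Together with Lemma 2.2, this proves our main result.

**Theorem 5.3.** *Suppose $M$ has the sign property and $\bar\lambda>0$. For every $q$ and every interior starting point, the algorithm finds an $\epsilon$-complementary solution in $O(n\,\bar\lambda^{-9/2}\Delta)$ iterations.*

The algorithm does not need to know $\bar\lambda$. The hypothesis $\bar\lambda>0$ does not follow from the sign property, as Proposition 4.2 shows. We next prove that it does follow for nondegenerate matrices.

## 6. The case of a nondegenerate matrix

In this section $M$ is *nondegenerate*, that is, all its principal minors are nonzero. A *primal vector* is a pair $(\xi,\eta)$ with $\eta=M\xi$, and a *dual vector* is a pair $(a,b)$ with $a=-M^Tb$. Exchanging the two coordinates at each index of a set $U$ gives the primal and dual vectors of the *principal transform* of $M$ on $U$ (see [1]). Such a pivot preserves nondegeneracy and irreducibility.

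An index is *double* for a vector if both coordinates there are nonzero. By nondegeneracy, one coordinate at each index can be prescribed freely, and these determine the vector. In particular, a vector with no double index is zero.

Let $\chi$ be the largest absolute value of an entry of a principal transform $N$ of $M$. Pivoting on $j$ inverts $N_{jj}$, so $\chi\ge1$ and $|N_{jj}|\ge1/\chi$.

The following property was introduced in [9]:

$(**)$ In every principal transform, each row with a negative diagonal entry is nonpositive.

Equivalently, a dual vector is nonnegative if it has just one double index and is positive there. Lipschitzian $Q_0$-matrices are nondegenerate [13] and satisfy $(**)$ [9]. Conversely, a nondegenerate matrix with $(**)$ is Lipschitzian [12] and belongs to $Q_0$ [10].

**Proposition 6.1.** *A nondegenerate matrix has the sign property if and only if it satisfies $(**)$.*

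*Proof:* Assume the sign property, and let $N$ be the transform on $U$, with $N_{jj}<0$. Pivoting on $j$ preserves the signs in row $j$, so we may take $j\in U$. Let $E$ equal $1/t$ on $U$ and $t$ elsewhere. As $t\to\infty$, row $j$ of $(M+E)^{-1}$, with its entries outside $U$ multiplied by $t$, tends to row $j$ of $N$. So the latter is nonpositive.

For the converse, we show that $(**)$ passes from $M$ to any nondegenerate $M'$ obtained by adding $t>0$ to one diagonal entry $M_{kk}$. This suffices: for almost all $E$ we may add the entries one at a time, $(M+E)^{-1}$ is a principal transform of $M+E$, and the remaining $E$ follow by continuity.

Let $(a',b)$ be a dual vector of $M'$ whose only double index is $j$, with $a'_j,b_j>0$. Adding $tb_k$ to $a'_k$ gives a dual vector $(a,b)$ of $M$, and it is enough to prove $(a,b)\ge0$. If $j=k$ or $b_k=0$, this is $(**)$. Otherwise $a_k=tb_k\ne0$.

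At each index other than $j$ and $k$, hold at zero one coordinate that vanishes in $(a,b)$. This leaves a plane of dual vectors of $M$. In this plane, the vectors whose four coordinates at $j$ and $k$ agree weakly in sign with $(a,b)$ form a pointed cone, with $(a,b)$ in its interior. Write $(a,b)=\nu^1+\nu^2$ with nonzero terms on the two edges of the cone. Each term has exactly one double index, so by $(**)$ it is nonnegative or nonpositive.

Suppose $\nu^2\le0$. Then $\nu^2$ vanishes at $j$, so it is negative at $k$. The vector $\nu^1$ is positive at $j$, hence nonnegative, hence zero at $k$. Thus $\nu^2$ also satisfies $a_k=tb_k$. It therefore corresponds to a nonzero dual vector of $M'$ with no double index, which is impossible. So both terms are nonnegative. ∎

In particular, for nondegenerate matrices the sign property is inherited by principal transforms and principal submatrices.

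**Lemma 6.2.** *Suppose $M$ is irreducible and satisfies $(**)$.*

(i) *A dual vector with $a_kb_k\ge0$ for all $k$ is nonnegative or nonpositive.*

(ii) *A nonnegative dual vector is a sum of at most $n$ nonnegative dual vectors with one double index each.*

*Proof:* (i) Let the vector be nonzero, with set of double indices $F$. After a pivot, $b$ vanishes outside $F$. Put $E_k=a_k/b_k$ on $F$, so that $b_F^T(M_{FF}+E_F)=0$.

Choose a maximal $R\subset F$ with $M_{RR}+E_R$ nonsingular. Suppose $F\setminus R$ contained two indices $j$ and $k$. By maximality, the matrix $C$ of Lemma 3.3 would have diagonal entries $-E_j$ and $-E_k$, and $C_{jk}C_{kj}=0$. That lemma would then contradict irreducibility. So $F\setminus R=\{j\}$.

Now halve $E_j$, and set $E_l=t$ for $l\notin F$. As $t\to\infty$, row $j$ of $(M+E)^{-1}$ tends on $F$ to $cb_F$, where $c=-2/a_j$. For $l\notin F$, its entry $l$ multiplied by $t$ tends to $ca_l$. Since $cb_j<0$, the sign property gives $c\,(a,b)\le0$.

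(ii) Let $\nu\ge0$ be a dual vector with at least two double indices. Holding one vanishing coordinate at zero at each other index leaves a space of dimension at least two. By (i), all vectors of this space that are near $\nu$ are nonnegative. So $\nu$ is not on an extreme ray of the cone of nonnegative dual vectors. The claim follows from Carathéodory's theorem. ∎

**Lemma 6.3.** *Let $(a,b)$ be a dual vector. Suppose that at each index of a set $Z$ a coordinate of absolute value at most $\sigma$ is marked, and that $a_kb_k>0$ outside $Z$. Then within distance $n\chi\sigma$ in the maximum norm there is a dual vector whose marked coordinates vanish and whose products $a_kb_k$ are all nonnegative. The same holds for primal vectors, with the signs of the products reversed.*

*Proof:* Shrink the marked coordinates linearly to zero in unit time, holding one coordinate constant at each index outside $Z$. If a coordinate at such an index reaches zero, hold that coordinate instead for the remaining time. There are at most $n$ such changes. Between them, the velocities are related by a principal transform or its negative transpose, so none exceeds $n\chi\sigma$ in absolute value. ∎

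**Theorem 6.4.** *There is an absolute constant $c$ such that $\bar\lambda\ge(n\chi)^{-c}$ for every nondegenerate matrix with the sign property.*

*Proof:* Let $E$ be tame. By (2), pivoting on $k$ while inverting $E_k$ preserves $\lambda(E)$. It replaces $K_{kk}$ by $1-K_{kk}$ and leaves the rest of the diagonal of $K$ unchanged. We may therefore assume that $D=E^{-1}\le I$ and $|K_{kk}|\le6$ for all $k$.

Let $B=I+DM$. Then $B^{-1}$ has the same diagonal as $K$, and $K=I-D^{1/2}MB^{-1}D^{1/2}$. By (2), it suffices to bound $\|B^{-1}\|$ by a fixed power of $n\chi$.

Suppose $\|w\|=1$ and $\|B^Tw\|=\sigma$. The dual vector with $b=Dw$ has $a=w-B^Tw$, so $|a_k|\le\sigma$ whenever $a_kb_k\le0$. Lemma 6.3 gives a dual vector $(\hat a,\hat b)$ with

$$\hat a_k\hat b_k\ge0\ \text{ for all }k,\qquad\|(\hat a,\hat b)-(w,Dw)\|_\infty\le2n\chi\sigma .\tag{5}$$

*Case 1: $M$ is a P-matrix.* Then $M^T$ reverses the sign of no nonzero vector [1], so $\hat a=\hat b=0$. By (5), $\|B^{-1}\|\le2n^{3/2}\chi$.

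*Case 2: $M$ is irreducible.* By Lemma 6.2(i), $\hat a$ is nonnegative or nonpositive. A unit vector orthogonal to $e$ has entries of both signs with absolute value at least $1/(2n)$. For such $w$, (5) forces $\sigma\ge1/(4n^2\chi)$. Hence at most one singular value of $B$ lies below this number.

From now on, let $\sigma$ be the smallest singular value of $B$, with unit singular vectors satisfying $B\xi=\sigma w$ and $B^Tw=\sigma\xi$. We have shown that

$$\|B^{-1}-\sigma^{-1}\xi w^T\|\le4n^2\chi .$$

Let $\eta=M\xi$, so that $\xi=-D\eta+\sigma w$. The bound on the diagonal of $B^{-1}$ gives

$$D_k|\eta_k||w_k|\le\tau^3\ \text{ for all }k,\qquad\text{where }\tau^3=(7+4n^2\chi)\sigma .$$

Suppose $\sigma<(n\chi)^{-c'}$ for a sufficiently large absolute constant $c'$; we derive a contradiction. Call a quantity *small* if its absolute value is at most $\tau$ times a fixed power of $n\chi$, independent of $c'$. Partition the indices into three sets:

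- $F_1=\{k:|\eta_k|\le\tau\}$. Here $\xi_k$ and $\eta_k$ are small.
- $F_0=\{k\notin F_1:D_k\le\tau\}$. Here $\xi_k$ and $\hat b_k$ are small.
- $F_2$ consists of the remaining indices. Here $|w_k|\le\tau$, so $\hat a_k$ and $\hat b_k$ are small. Also $|D_k\eta_k|>\tau^2>\sigma$, so $\xi_k\eta_k<0$.

We may take $(\hat a,\hat b)\ge0$. By (5) and Lemma 6.2(ii), there is a dual vector $(a,b)$ with $0\le(a,b)\le(\hat a,\hat b)$ that has a single double index $j$ and maximum norm at least $1/(2n^{3/2})$. Either of $a_j$ and $b_j$ determines this vector through a row of a principal transform. Hence

$$a_j,b_j\ge\frac1{2n^{3/2}\chi},$$

and so $j\in F_1$. Pivot within $F_1\setminus\{j\}$ so that $b$ vanishes on this set.

Apply Lemma 6.3 to the pivoted primal vector, marking $\xi_k$ on $F_0\cup F_1$. The change is small, so the resulting primal vector is nonzero. Its part $\xi$ is supported in $F_2$, and all its products are nonpositive. Thus the current principal submatrix on $F_2$ is not a P-matrix.

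Take a minimal subset of $F_2$ with a negative minor, and pivot on all its elements but one, say $k$. We obtain a principal transform $N$ with $N_{kk}<0$. In the relation $a=-N^Tb$, the entry $a_k$ and all $b_l$ with $l\ne j$ are small. Rows $j$ and $k$ of this relation show that $N_{jj}<0$ and that $N_{jk}$ is small. Therefore

$$|N_{jk}N_{kj}|<\chi^{-2}\le N_{jj}N_{kk}.$$

By Lemma 3.3 with $R$ empty, $N$ is reducible, which is a contradiction.

*Case 3: the general case.* If the block of a component is not a P-matrix, it has a minimal index set with a negative minor. A scaling that is small on this set and large elsewhere makes a diagonal entry of $K$ negative. By Corollary 3.4(ii), any two such components are unrelated.

Let $I_2$ be their union, let $I_3$ consist of the other indices reachable from $I_2$, and let $I_1$ consist of the rest. With respect to $I_1,I_2,I_3$, the matrix $M$ is block upper triangular. (A related decomposition appears in [10].) The first and third diagonal blocks are P-matrices, and the second is a direct sum of irreducible matrices.

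Cases 1 and 2 bound the inverses of the three diagonal blocks of $B$ by a fixed power of $n\chi$. Since $\|B\|\le1+n\chi$, block substitution bounds $\|B^{-1}\|$ in the same way. ∎

**Corollary 6.5.** *If $M$ is a Lipschitzian $Q_0$-matrix with Lipschitz constant $\ell$, then from every interior point the algorithm finds an $\epsilon$-complementary solution in at most $\Delta$ times a polynomial in $n$, $\|M\|$ and $\ell$ iterations.*

*Proof:* For a nonempty index set $U$, choose a right-hand side that has a strictly complementary solution $x$ with support $U$. After a small change of the right-hand side there is exactly one solution near $x$, and it has the same support. Hence $\|M_{UU}^{-1}\|\le\ell$, and so $\chi\le(1+\ell)(1+\|M\|)^2$. Apply Proposition 6.1 and Theorems 6.4 and 5.3. ∎

The sign property cannot be dropped from these results.

**Proposition 6.6.** *If a nondegenerate $M$ lacks the sign property, then for some $q$ the potential has a local minimum at an interior point. At that point $d=0$ and $\theta=0$.*

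*Proof:* Pivots preserve $f$, so we may assume $M_{jj}<0<M_{ji}$. Fix $x^0>0$ with $(Mx^0)_j>1$. Let $q_j=-1$ and $q_k=\omega$ for $k\ne j$, and write $s=\sum_{k\ne j}x_k$. Feasible points satisfy

$$1+y_j+|M_{jj}|x_j\le\chi s .$$

Fix a large number $s^*$. Then take $\omega$ so large that $x^0$ gives an interior point and that $\omega/2\le y_k\le2\omega$ for $k\ne j$ at all feasible points with $s\le s^*$. On this bounded set,

$$f\ge(n+1)\ln x^Ty-\ln x_jy_j\ge(n+1)\ln\omega+(n-1)\ln s-O(1).$$

At $x^0$ we have $f\le(n+1)\ln\omega+O(1)$. The constants do not depend on $s^*$ or $\omega$, so $f$ is larger on $s=s^*$ than at $x^0$.

Since $x^Ty$ is bounded away from zero on the set, $f$ tends to infinity when any coordinate tends to zero. Hence $f$ attains its minimum over the set at an interior point with $s<s^*$. The last claim follows from Proposition 2.1. ∎

## 7. The symmetric case

We now allow $M$ to be degenerate. Call $M$ *bisymmetric* if $M^T=\Sigma M\Sigma$ for a diagonal matrix $\Sigma$ with diagonal entries $\pm1$. The optimality conditions of a quadratic program, convex or not, have a matrix of this form.

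**Proposition 7.1.** *If $M$ is bisymmetric and has the sign property, then $\bar\lambda\ge1/(85n^2)$. Hence the number of iterations is polynomial in $n$ and $\Delta$.*

*Proof:* Let $E$ be tame. We have $|K_{jk}|=|K_{kj}|$. If $j$ and $k$ lie in different components, both entries vanish. If they are distinct indices of one component, Corollary 3.4(i) gives

$$K_{jk}^2\le|K_{jj}K_{kk}|+|m_{jk}|\le36 .$$

So $\|K\|\le6n$, and the claim follows from (2) and Theorem 5.3. ∎

For symmetric matrices a direct argument gives the same bound that [5] obtains under positive semi-definiteness.

**Theorem 7.2.** *If $M$ is symmetric and has the sign property, the algorithm finds an $\epsilon$-complementary solution in $O(n\Delta)$ iterations. In particular, if $f^0=O(nL)$ and $\epsilon=2^{-O(L)}$, it takes $O(n^2L)$ iterations.*

*Proof:* By Lemma 2.2, it suffices to show that $\theta\ge\frac14$ whenever $\delta$ is below a sufficiently small absolute constant. We use the notation of Section 5, with $E$ and $\beta$ from Proposition 5.1.

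Let $-t$ be a negative eigenvalue of $A$, and let $\Pi$ be the orthogonal projection on its eigenspace. As $s$ increases to $t$,

$$(s-t)E^{1/2}(M+sE)^{-1}E^{1/2}\to\Pi .$$

By the sign property, the rows of $\Pi$ with a positive diagonal entry are nonnegative. Its other rows vanish, so $\Pi$ is entrywise nonnegative.

If $\Pi w=w$, then $|w|\le\Pi|w|$, and comparing norms gives $\Pi|w|=|w|$. Thus the eigenspace contains $|w|$ and $w^+$ along with $w$. By orthogonality, eigenvectors for different negative eigenvalues have disjoint supports.

Let $\bar\beta$ be the projection of $\beta$ on the sum of these eigenspaces. On the orthogonal complement the eigenvalues of $I+A$ are at least 1, so $\|\beta-\bar\beta\|\le2\delta$. Put $u=\bar\beta^+$. By the preceding paragraph, $Au$ has the same support as $u$, and

$$\|(I+A)u\|\le\|(I+A)\bar\beta\|\le2\delta .$$

By Proposition 5.1, $u$ and $Au$ vanish on $J$, and

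$$\|u-\gamma\|\le4\delta,\qquad\|Au+\gamma\|\le6\delta .$$

The formulas $p_j=u_j/\sqrt{v_j}$ and $r_j=(Au)_j/\sqrt{v_j}$ therefore define a vector of $\mathcal V$.

The indices with $g_j\le\frac12$ contribute at most $n/6\le\|\gamma\|^2/3$ to $\|\gamma\|^2$, and the others have $v_j\ge\frac32$. Hence $\sum\gamma_j^2/v_j\le\frac79\|\gamma\|^2$. Since $\|\gamma\|\ge1$, we obtain

$$\|(p,r)\|^2\le\big(\tfrac{14}9+O(\delta)\big)\|\gamma\|^2$$

and

$$H(p,r)=\|(p,r)\|^2+2u^TAu\le\big(-\tfrac49+O(\delta)\big)\|\gamma\|^2 ,$$

with absolute implied constants. So $\theta\ge\frac27-O(\delta)$, as required. ∎

## References

[1] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[2] R. Ge, F. Huang, C. Jin and Y. Yuan, "Escaping from saddle points: online stochastic gradient for tensor decomposition", *Proceedings of the 28th Conference on Learning Theory* (2015) 797–842.

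[3] T. Illés, M. Nagy and T. Terlaky, "Polynomial interior point algorithms for general linear complementarity problems", *Algorithmic Operations Research* **5** (2010) 1–12.

[4] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

[5] M. Kojima, N. Megiddo and Y. Ye, "An interior point potential reduction algorithm for the linear complementarity problem", *Mathematical Programming* **54** (1992) 267–279.

[6] M. Kojima, S. Mizuno and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems", *Mathematical Programming* **44** (1989) 1–26.

[7] H. Ma, L. A. Végh and A. Vladu, "Newton steps are faster for linear complementarity problems", arXiv:2611.07815, 2026.

[8] O. L. Mangasarian, "Linear complementarity problems solvable by a single linear program", *Mathematical Programming* **10** (1976) 263–270.

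[9] G. S. R. Murthy, T. Parthasarathy and M. Sabatini, "Lipschitzian Q-matrices are P-matrices", *Mathematical Programming* **74** (1996) 55–58.

[10] G. S. R. Murthy, T. Parthasarathy and B. Sriparna, "Constructive characterization of Lipschitzian $Q_0$-matrices", *Linear Algebra and its Applications* **252** (1997) 323–337.

[11] M. E.-Nagy and L. A. Végh, "Handicap reduction for linear complementarity problems", arXiv:2605.10701, 2026.

[12] T. Parthasarathy, R. Sridhar and B. Sriparna, "On Lipschitzian $Q_0$ and INS matrices", *Linear Algebra and its Applications* **263** (1997) 193–199.

[13] R. E. Stone, "Lipschitzian matrices are nondegenerate INS-matrices", in M. C. Ferris and J.-S. Pang, eds., *Complementarity and Variational Problems: State of the Art*, SIAM, 1997.

[14] H. Väliaho, "$P_*$-matrices are just sufficient", *Linear Algebra and its Applications* **239** (1996) 103–108.

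[15] Y. Ye, "On the complexity of approximating a KKT point of quadratic programming", *Mathematical Programming* **80** (1998) 195–211.

[16] Y. Ye and P. M. Pardalos, "A class of linear complementarity problems solvable in polynomial time", *Linear Algebra and its Applications* **152** (1991) 3–17.
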